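# The Price of a Sign: A Sharp Sample Threshold for NOODL on a Fixed Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of a dictionary with $m$ atoms, and of the sparse coefficients, from one batch of $p$ samples. The algorithm NOODL estimates the coefficients by iterative hard thresholding, but its dictionary update correlates the residuals only with the *signs* of these estimates. In expectation, this merely rescales the gradient. We show that on a reused batch it changes the number of samples needed. If the non-zero coefficients are distributed as $\xi$, the threshold is
$$\frac pm=\frac{\mathbf E\,\xi^2}{(\mathbf E|\xi|)^2}.$$
Above it, NOODL converges locally to both true factors at an explicit geometric rate. For ratios between one and this value, the true dictionary is unstable for every step size, although the ordinary gradient succeeds on the same data. The result covers incoherent overcomplete dictionaries, nearly linear sparsity, and a general class of Hebbian rules. To prove it, we confine the spectrum of the linearized algorithm to an ellipse, and show that eigenvalues approach every point of the boundary.

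## 1 Introduction

In dictionary learning, one observes samples
$$y_j=A^*x_j\in\mathbb R^n,\qquad j=1,\dots,p,$$
and seeks both the dictionary $A^*\in\mathbb R^{n\times m}$ and the coefficients $X=[x_1,\dots,x_p]$. Each $x_j$ has about $k\ll n$ non-zero entries. Most practical methods update the two factors in turn.

Rambhatla, Li and Haupt (2019) proposed such a method, NOODL. It computes estimates $\hat x_j$ by iterative hard thresholding (IHT), and then moves the dictionary along
$$\sum_j(y_j-A\hat x_j)\,\mathrm{sign}(\hat x_j)^\top .$$
The least squares gradient would have $\hat x_j$ in place of its sign. The sign, inherited from Arora et al. (2015), gives a simple Hebbian rule. The analysis of NOODL uses fresh samples at every iteration. Its authors report that it also works on a fixed batch, and leave that case open.

We ask whether the sign has a cost: **can it make NOODL fail on a batch on which the ordinary gradient succeeds?** The expected update points towards $A^*$ under either rule, so it gives no warning. Neither do the original experiments, which use $\pm1$ coefficients. We show that this failure does occur, and determine when.

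### 1.1 Summary of Our Contributions

We allow an odd nonlinearity $\varphi$ in place of the sign. Let $\tau$ be the correlation between a non-zero coefficient $\xi$ and $\varphi(\xi)$.

- **A sharp threshold.** If $p/m>1/\tau^2$, a suitable step size gives exact local recovery of both factors. If $1<p/m<1/\tau^2$, then $A^*$ is unstable for every step size, even though IHT finds every signed support correctly near $A^*$.
- **The exact edge of the spectrum.** We determine the limiting spectral radius of the linearized iteration for every step size when $\tau<1$. It does not depend on the dictionary or the sparsity.
- **Existence of unstable eigenvalues.** The linearized algorithm is a sparse, non-normal block matrix. We locate its extreme eigenvalues through anti-concentration of a trace, without estimating a least singular value.

### 1.2 Related Works

Table 1 lists the closest local guarantees. They give sufficient sample sizes, and none identifies a threshold caused by the learning rule. Liang et al. (2022) need only linearly many samples for orthogonal dictionaries. Our result is for overcomplete dictionaries and has the optimal constant for each rule. Our basin of attraction is much smaller than those known with fresh samples.

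**Table 1.** Local guarantees for overcomplete dictionaries.

| Work | Batch | Sparsity | Samples | Initial gap |
|---|---|---|---|---|
| Agarwal et al. (2014) | reused | $\tilde O(n^{1/6})$ | $\tilde O(m^2)$ | $O(1/k^2)$ per column |
| Arora et al. (2015), biased | fresh | $\tilde O(\sqrt n)$ | $\tilde O(mk)$ per step | $O(1/\log n)$ per column |
| Rambhatla et al. (2019) | fresh | $\tilde O(\sqrt n)$ | $\tilde O(mk^2)$ per step | $O(1/\log n)$ per column |
| Ruetz and Schnass (2023) | fresh | $O(n/\log m)$ | grows with accuracy | $O(1/\log m)$ per column, or more |
| This work | reused | $n^{1-o(1)}$ | $(1+\delta)m/\tau^2$ in total, sharp | $k^{-1/2}/\mathrm{polylog}\,n$, Frobenius |

Sign-regressor filters can diverge on specially chosen inputs (Sethares et al., 1988). Iterative solvers with an inexact adjoint can fail through eigenvalues of negative real part (Dong et al., 2019). Ninou et al. (2025) use random matrices to study the stability of other non-gradient learning rules.

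The ellipse below is the limiting support of the dense Gaussian non-Hermitian Wishart ensemble (Vinayak and Benet, 2014; Akemann, Byun and Kang, 2021). The latter paper also gives the parameter value at which its boundary crosses the origin. Those results do not apply to our operator, which is sparse and carries a different projection for each sample.

Our upper bound adapts the nonbacktracking method of Feldheim and Sodin (2010) and Benaych-Georges, Bordenave and Knowles (2020). Lower bounds on non-Hermitian spectral edges are commonly deduced from a limiting spectral measure; see, for example, Coste and Zhu (2026). We use instead a discrete form of the integration by parts familiar from Malliavin calculus.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $a_i$ for column $i$ of $A^*$. The map $\mathcal T_h(z)=z\mathbb 1_{|z|\ge h}$ acts entrywise, as does $\varphi$. Limits are as $n\to\infty$. The symbol $\tilde O$ hides constants and fixed powers of $\log n$.

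## 2 Algorithm

> **Algorithm 1: NOODL on a fixed batch, with rule $\varphi$.**
>
> **Input:** samples $y_1,\dots,y_p$, and $A^{(0)}$ with unit columns.
>
> For $t=0,1,\dots$, with $A=A^{(t)}$:
>
> **Predict.** For each $j$, let $\hat x_j$ be the limit of
> $$z^{(0)}=\mathcal T_{C/2}(A^\top y_j),\qquad z^{(r+1)}=\mathcal T_h\big(z^{(r)}+\eta_xA^\top(y_j-Az^{(r)})\big).$$
> Set $\hat X^{(t)}=[\hat x_1,\dots,\hat x_p]$.
>
> **Learn.** Obtain $A^{(t+1)}$ by normalizing the columns of
> $$B=A+\frac\eta k\sum_j(y_j-A\hat x_j)\,\varphi(\hat x_j)^\top .$$

NOODL is the case $\varphi=\mathrm{sign}$, and its step size is $\eta_A=\eta p/k$. The choice $\varphi(z)=z$ gives the ordinary gradient. We run IHT to convergence, so that no failure can be attributed to stopping it early. Lemma 2 shows that the limit exists throughout the region that we study.

## 3 Main Result

We make the following assumptions. The law of $\xi$ and the parameters $\varphi,\alpha,\eta_x,h$ do not depend on $n$.

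- **A.1** $A^*$ is deterministic with unit columns, $n\le m=O(n)$, $\|A^*\|=O(1)$, and $|\langle a_i,a_l\rangle|=O(\log n/\sqrt n)$ for $i\ne l$.
- **A.2** The entries $x_{ij}$ of $X$ are independent. Each is zero with probability $1-k/m$, and is otherwise a copy of a symmetric variable $\xi$ with $\mathbf E\xi^2=1$ and $0<C\le|\xi|\le K$.
- **A.3** The integer $k$ and the ratio $n/k$ both grow faster than every power of $\log n$.
- **A.4** $p=\lfloor\alpha m\rfloor$, where $\alpha>1$.
- **A.5** $\varphi$ is odd, is positive and $C^1$ on $(0,\infty)$, and satisfies $\mathbf E\varphi(\xi)^2=1$. We enlarge $K$ so that $|\varphi(\xi)|\le K$.
- **A.6** $0<\eta_x\le1$ and $0<h\le C/2$.

**Definition 1.** Let $\tau=\mathbf E[\xi\varphi(\xi)]\in(0,1]$. Let $\mathcal E\subset\mathbb C$ be the filled ellipse with center $\tau(1+\alpha)$, horizontal semi-axis $(1+\tau^2)\sqrt\alpha$, and vertical semi-axis $(1-\tau^2)\sqrt\alpha$. Its real vertices are
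$$\lambda_\pm=(\tau\sqrt\alpha\pm1)(\sqrt\alpha\pm\tau).$$
Put $\rho(\eta)=\max\{|1-\eta\lambda_-|,\,|1-\eta\lambda_+|\}$.

If $\alpha>1/\tau^2$, then $\lambda_->0$. In that case $\rho(\eta)<1$ exactly when $0<\eta<2/\lambda_+$, and
$$\min_\eta\rho(\eta)=\frac{(1+\tau^2)\sqrt\alpha}{\tau(1+\alpha)},\qquad\text{attained at }\eta=\frac1{\tau(1+\alpha)}.$$
If $\alpha<1/\tau^2$, then $\tau<1$ and $\lambda_-<0$, so $\rho(\eta)>1$ for every $\eta>0$.

**Theorem 1 (Main Result).** *Assume A.1–A.6 and fix $\eta>0$. Each of the following holds with probability $1-o(1)$.*

*(a) Suppose $\rho(\eta)<\rho'<1$, with $\rho'$ fixed. There is $M=\tilde O(1)$ such that, for every $A^{(0)}$ with $\|A^{(0)}-A^*\|_F\le1/(M\sqrt k)$ and every $t\ge0$, we have $\mathrm{sign}(\hat X^{(t)})=\mathrm{sign}(X)$ and*
$$\|A^{(t)}-A^*\|_F+k^{-1/2}\|\hat X^{(t)}-X\|_F\le M\rho'^{\,t}\|A^{(0)}-A^*\|_F .$$

*(b) Suppose $\tau<1$ and $\rho(\eta)>1$. There are initializations arbitrarily close to $A^*$ whose iterates reach Frobenius distance $c/\sqrt k$ from $A^*$, where $c>0$ is a constant.*

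*(c) Suppose $\alpha<1/\tau^2$. Then for all positive step sizes simultaneously, $A^*$ has a neighborhood, depending on the step size, that the iterates leave from almost every initialization in it.*

"Almost every" refers to surface measure on dictionaries with unit columns. In (a), the initialization may depend on the batch.

The theorem rests on the following operator.

**Definition 2.** Let $S_j$ be the support of $x_j$, and let $P_j$ be the orthogonal projection onto $\mathrm{span}\{a_i:i\in S_j\}^\perp$. On the space $\mathbb T=\{Z\in\mathbb R^{n\times m}:Z_i\perp a_i\text{ for all }i\}$, with the Frobenius norm, define
$$L(Z)=\frac1k\sum_jP_jZx_j\,\varphi(x_j)^\top .$$

The derivative of one iteration at $A^*$ is $I-\eta L$ (Lemma 3).

**Theorem 2 (Spectrum).** *Assume A.1–A.5 and fix $\delta>0$. With probability $1-o(1)$:*

*(a) every eigenvalue of $L$ is within $\delta$ of $\mathcal E$;*

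*(b) if $\tau<1$, every point of $\partial\mathcal E$ is within $\delta$ of an eigenvalue of $L$.*

Appendix A collects the notation, and Appendix B contains the proofs of both theorems.

## 4 Consequences for Neural Implementations

**The cost of the sign.** For NOODL, $\tau=\mathbf E|\xi|$, which equals one only for $\pm1$ coefficients. Suppose that a tenth of the non-zero coefficients are ten times as large as the others. Then the threshold is $10.9/1.9^2\approx3.02$. With $p=2m$ samples, NOODL is therefore unstable at the truth. On the same batch, Theorem 1(a) gives exact local recovery with $\varphi(z)=z$. Other coefficient laws make the gap arbitrarily large.

**Periodic step sizes do not help.** Let $\alpha<1/\tau^2$, and cycle through fixed real step sizes $\eta_1,\dots,\eta_s$, not all zero. The derivative of one cycle is $q(L)$, where $q(\lambda)=\prod_a(1-\eta_a\lambda)$. The origin is interior to $\mathcal E$ and $q(0)=1$, so the maximum principle gives $|q|>1$ somewhere on $\partial\mathcal E$. By Theorem 2(b), with probability $1-o(1)$ the operator $q(L)$ has an eigenvalue outside the unit disk. The proof of Theorem 1(c) then applies to the cycle.

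**The role of reuse.** An error direction that is independent of the batch contracts in mean square, whatever the value of $\alpha$.

**Proposition 1.** *For deterministic $Z\in\mathbb T$ and $\eta=\tau/(1+\tau^2\alpha)$,*
$$\mathbf E\|(I-\eta L)Z\|_F^2\le\Big(\frac1{1+\tau^2\alpha}+o(1)\Big)\|Z\|_F^2 .$$

This explains why one-step analyses with fresh samples do not see the threshold.

## 5 Future Work

Our results are local and asymptotic. We do not determine where escaping trajectories go, and we do not treat $\alpha=1/\tau^2$. It is also open whether the threshold stays the same from a column-wise initial error of order $1/\log n$. Finally, A.2 requires fully independent, bounded and symmetric coefficients, which is stronger than the pairwise independence assumed by Rambhatla et al.

## 6 Conclusions

For local stability on a reused batch, a Hebbian rule with correlation $\tau$ makes $p$ samples count as $\tau^2p$. The true dictionary can be made attracting when this number exceeds the number of atoms, and it is unstable when the number falls short. The sign in NOODL thus costs a factor $\mathbf E\xi^2/(\mathbf E|\xi|)^2$ in data.

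## Appendix A: Summary of Notation

Set
$$\theta=k/m,\qquad \varepsilon=\max\{k^{-1/2},(k/n)^{1/2}\},\qquad \ell=\lceil\log^2n\rceil .$$
Then $\varepsilon\ge n^{-1/4}$, $\theta\le\varepsilon^2$, and $\tilde O(\varepsilon)=o(1)$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-\Omega(\log^4n))$. This property survives polynomially many intersections. It also survives conditioning on an event of probability at least $1/\mathrm{poly}(n)$.

**Walks.** Consider the complete bipartite graph on the atoms $i$ and the samples $j$. A step $i\to j$ has weight $\varphi(x_{ij})/\sqrt k$, and a step $j\to i$ has weight $x_{ij}/\sqrt k$. The weight $h_\gamma$ of a walk $\gamma=(u_0,\dots,u_t)$ is the product of its step weights. The walk is *nonbacktracking* if $u_{s+1}\ne u_{s-1}$ for all $s$. It is a *path* if its vertices are distinct.

**Block operators.** Let $\Pi_u=I-a_ia_i^\top$ when $u$ is the atom $i$, and $\Pi_u=P_j$ when $u$ is the sample $j$. On $\bigoplus_u\mathrm{range}(\Pi_u)$, define $N_t$ by
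$$(N_t)_{uv}=\sum_\gamma h_\gamma\,\Pi_{u_0}\Pi_{u_1}\cdots\Pi_{u_t},$$
where the sum is over nonbacktracking walks of length $t$ from $u$ to $v$. Put $N_{-1}=0$. When convenient, we extend blocks by zero to $n\times n$ matrices.

We have $N_0=I$. Write $H=N_1$, with atom-by-sample block $H_{as}$ and sample-by-atom block $H_{sa}$. Then $L=H_{as}H_{sa}$. Let $W_t$ be the atom-by-atom block of $N_t$ for even $t$, and its atom-by-sample block for odd $t$.

**The contour.** The map
$$J(w)=\tau(1+\alpha)+w+\tau^2\alpha/w$$
sends $\{|w|>\sqrt\alpha\}$ bijectively onto $\mathbb C\setminus\mathcal E$. Let $\Gamma$ be the image of the circle $|w|=\sqrt\alpha(1+1/\ell)$. Every point on or inside $\Gamma$ is within $O(1/\ell)$ of $\mathcal E$.

## Appendix B: Proof of Theorems 1 and 2

### Overview

Steps I and II reduce the algorithm to $L$. Step III builds the resolvent of $L$ from nonbacktracking walks. Step IV studies a polynomial $f$ that is negligible on $\mathcal E$ away from a chosen boundary point and its conjugate. We show that $\operatorname{tr}f(L)$ is too sensitive to the coefficient signs to be near zero, which forces an eigenvalue near that point. The lemmas are proved in Appendix C.

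### Step I: The Predict stage is least squares on the true support

**Lemma 1 (Supports).** *W.o.p., for all samples $j$ and all atoms $i\ne l$:*

1. *$|S_j|\le2k$ and $\|A_{S_j}^{*\top}A^*_{S_j}-I\|=\tilde O(\varepsilon)$;*
2. *$k^{-1}\sum_{i'}x_{i'j}\varphi(x_{i'j})=\tau+\tilde O(\varepsilon)$ and $k^{-1}\sum_{j'}x_{ij'}\varphi(x_{ij'})=\tau\alpha+\tilde O(\varepsilon)$;*
3. *at most $\tilde O(k\varepsilon^2)$ supports contain both $i$ and $l$.*

**Lemma 2 (Signed-support recovery).** *There is a constant $c_0>0$ such that the following holds w.o.p., with $r_0=c_0/\sqrt k$. For every $A$ with $\|A-A^*\|\le r_0$ and every $j$, the limit $\hat x_j$ exists, has the signed support of $x_j$, and equals $A_{S_j}^+y_j$ on $S_j$.*

### Step II: Linearizing the Learn stage

For $Z\in\mathbb T$, let $A(Z)$ have columns $(a_i+Z_i)/\|a_i+Z_i\|$. This is a chart around $A^*$, and
$$\|A(Z)-A^*\|_F\le\|Z\|_F,\qquad\|A(Z)-A^*-Z\|_F\le\|Z\|_F^2 .$$
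Let $\Phi_\eta$ denote one iteration of Algorithm 1 in this chart.

**Lemma 3 (Linearization).** *W.o.p., for all real $\eta$, the map $\Phi_\eta$ is $C^1$ near $0$, fixes $0$, and has derivative $I-\eta L$ there. For fixed $\eta$ and all $\|Z\|_F\le r_0$,*
$$\|\Phi_\eta(Z)-(I-\eta L)Z\|_F=\tilde O(\|Z\|_F^2),\qquad\|\hat X-X\|_F=\tilde O(\sqrt k\,\|Z\|_F).$$

### Step III: No eigenvalues outside the ellipse

**Lemma 4 (Recurrence).** *W.o.p., $\|N_t\|=\tilde O(\alpha^{t/4})$ for $t\le2\ell^2+2$. Moreover, in operator norm,*
$$LW_0=W_2+\tau\alpha W_0+\tilde O(\varepsilon),$$
$$LW_t=W_{t+2}+\tau(1+\alpha)W_t+\tau^2\alpha W_{t-2}+\tilde O(\varepsilon\alpha^{t/4})\qquad(1\le t\le2\ell^2).$$

**Lemma 5 (Resolvent).** *W.o.p., the spectrum of $L$ lies inside $\Gamma$, and $\|(\lambda-L)^{-1}\|=\tilde O(1)$ on $\Gamma$.*

On this event, Cauchy's formula gives, for every polynomial $q$,
$$\|q(L)\|\le\tilde O(1)\max_\Gamma|q|.\tag{1}$$

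### Step IV: Eigenvalues near every boundary point

Assume $\tau<1$ and fix $\zeta\in\partial\mathcal E$. Since $\partial\mathcal E$ has positive curvature, some disk contains $\mathcal E$ and has a boundary circle meeting $\mathcal E$ only at $\zeta$. Let $z_0$ be its center, chosen real if $\zeta$ is real. Define
$$g(\lambda)=\Big(\frac{\lambda-z_0}{\zeta-z_0}\Big)^\ell,\qquad f(\lambda)=\tfrac12\big(g(\lambda)+\overline{g(\bar\lambda)}\big),\qquad F(X)=\operatorname{tr}f(L).$$
For large $n$, the real polynomial $f$ has three properties.

- **(F1)** $f=O(1)$ and $f'=O(\ell)$ on and inside $\Gamma$.
- **(F2)** $|f'(\zeta)|\ge1$.
- **(F3)** Inside $\Gamma$, at any fixed positive distance from $\{\zeta,\bar\zeta\}$, both $f$ and $f'$ are $e^{-\Omega(\ell)}$.

For $e=(i,j)$, let $X^{e,z}$ be $X$ with its entry $x_e$ replaced by $z$. Let $\xi$ be independent of $X$, and put
$$O_e=\tfrac12\big(F(X^{e,\xi})-F(X^{e,-\xi})\big),$$
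$$V_e=\tfrac1n\operatorname{tr}\big(f'(L)H_{as}\big)_{ij},\qquad U_e=\tfrac1n\operatorname{tr}\big(H_{sa}f'(L)\big)_{ji}.$$
These quantities and $F$ are always bounded by $\exp(O(\log^3n))$. Hence, in their moments of bounded order, the complement of an overwhelming event contributes only $\exp(-\Omega(\log^4n))$. We use this without further comment.

**Lemma 6 (Inserting one coefficient).** *There is a deterministic $b$ with $1\le b=\tilde O(n/\sqrt k)$ such that, w.o.p., $|F(X^{e,\pm\xi})-F(X)|\le b$ whenever $x_e=0$, and*
$$\theta\sum_{e:\,x_e=0}\Big(O_e-\frac n{\sqrt k}\big(\xi V_e+\varphi(\xi)U_e\big)\Big)^2=\tilde O(\varepsilon^2n^2).$$
*Also, w.o.p. the $m\times p$ matrices $U$ and $V$ have operator norm $\tilde O(1)$.*

**Lemma 7 (Sensitivity).** *For some constant $c_1>0$, with probability $1-o(1)$,*
$$\sum_{e:\,x_e=0}V_e^2\ge c_1m/\ell^3 .$$

**Lemma 8 (Anti-concentration).** *$\Pr[|F(X)|\le b]=o(1)$.*

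### Step V: Combining the results

*Proof of Theorem 2.* Part (a) follows from Lemma 5.

For (b), suppose that no eigenvalue is within $\delta/2$ of $\zeta$. Since $L$ is real, the same holds for $\bar\zeta$. On the event of Lemma 5, (F3) then gives $|F|\le nm\,e^{-\Omega(\ell)}<1$. By Lemma 8, this has probability $o(1)$. Now take a union bound over a finite $\delta/2$-net of $\partial\mathcal E$. ∎

*Proof of Theorem 1.* Write $T=I-\eta L$ and $\rho=\rho(\eta)$. The ellipse lies in the disk with diameter $[\lambda_-,\lambda_+]$, so $\max_{\mathcal E}|1-\eta\lambda|=\rho$. By (1), for each fixed $\rho_1>\rho$ there is $M_1=\tilde O(1)$ with
$$\|T^t\|\le M_1\rho_1^t\quad\text{for all }t\ge0.\tag{2}$$

(a) Take $\rho<\rho_1<\rho'$. The norm $|Z|=\sup_t\rho_1^{-t}\|T^tZ\|_F$ satisfies $\|Z\|_F\le|Z|\le M_1\|Z\|_F$ and $|TZ|\le\rho_1|Z|$. If $|Z|\le r_0$, Lemma 3 gives
$$|\Phi_\eta(Z)|\le\big(\rho_1+\tilde O(r_0)\big)|Z|\le\rho'|Z|.$$
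Iterating proves the bound for the dictionary. The statements about $\hat X^{(t)}$ follow from Lemmas 2 and 3.

(b) We follow the classical passage from linear to nonlinear instability (Henry, 1981). Fix $1<\sigma_0<\rho<\rho_1<\sigma_0^2$. By Theorem 2(b), with probability $1-o(1)$ the spectral radius $\sigma$ of $T$ is at least $\sigma_0$.

Given an integer $N$, put $d=r_0\sigma^{-N}/2$ and $Z^{(0)}=d\operatorname{Re}v$, where $v$ is a unit complex eigenvector for an eigenvalue of modulus $\sigma$. Then $\|T^tZ^{(0)}\|_F\le d\sigma^t$. Choose the phase of $v$ so that $\|T^NZ^{(0)}\|_F\ge d\sigma^N/\sqrt2$.

Let $t\le N$, and suppose that the iterates satisfy $\|Z^{(s)}\|_F\le2d\sigma^s$ for $s<t$. By Lemma 3 and (2),
$$\|Z^{(t)}-T^tZ^{(0)}\|_F\le\tilde O(1)\sum_{s<t}\rho_1^{t-1-s}d^2\sigma^{2s}=\tilde O(d^2\sigma^{2t})\le\tilde O(r_0)\,d\sigma^t .$$
Since $\tilde O(r_0)=o(1)$ uniformly in $N$, the induction continues up to $t=N$. It gives $\|Z^{(N)}\|_F\ge r_0/4$, and hence $\|A^{(N)}-A^*\|_F\ge r_0/5$. As $N$ grows, $Z^{(0)}\to0$.

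(c) Here $\lambda_-<0$. By Theorem 2(b), with probability $1-o(1)$ the operator $L$ has an eigenvalue of negative real part. On this event, $T$ has an eigenvalue of modulus greater than one for every $\eta>0$. We finish with the standard cone argument.

Split $\mathbb T=\mathbb T_u\oplus\mathbb T_s$ according to whether the eigenvalues of $T$ have modulus greater than one. For some $\delta>0$, there are norms on these subspaces with $|Tu|\ge(1+3\delta)|u|$ and $|Ts|\le(1+\delta)|s|$. In the maximum of the two norms, $\Phi_\eta-T$ is $\delta$-Lipschitz on a small ball around $0$.

If two points of the ball differ by $(u,s)$ with $|s|\le|u|$, then their images differ by $(u',s')$ with
$$|u'|\ge(1+2\delta)|u|\ge|s'|.$$
So two distinct points on a translate of $\mathbb T_u$ cannot both remain in the ball forever. Since $\mathbb T_u\neq\{0\}$, Fubini's theorem shows that the points which remain form a null set. ∎

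## Appendix C: Proof of Lemmas

We use one counting estimate, proved in Appendix D. Write $|X|$ for the matrix of absolute values.

**Claim 1.** *Let $1\le t\le3\ell^2$ and $d\le n$. For each nonbacktracking walk $\gamma$ of length $t$, let $B_\gamma$ be a real $d\times d$ matrix that depends only on $|X|$ and has $\|B_\gamma\|\le1$. Let $N_{uv}=\sum_{\gamma:u\to v}h_\gamma B_\gamma$.*

*(i) W.o.p., $\|N\|=\tilde O(\alpha^{t/4})$.*

*(ii) If $d=1$, then $\mathbf E\|N\|_F^2=\tilde O(m\alpha^{t/2})$. If moreover $B_\gamma=0$ for all paths $\gamma$, then $\mathbf E\|N\|_F^2=\tilde O(\alpha^{t/2})$.*

*Proof of Lemma 1.* For the Gram matrix, apply Lemma 9 with $r=\varepsilon\log^5n$, noting that the matrix $G_0$ there has norm $O(1)$. The other statements follow from Bernstein's inequality and a union bound. In item 3, the count is binomial with mean $p\theta^2=O(k\varepsilon^2)$, and $k\varepsilon^2\ge1$. ∎

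*Proof of Lemma 2.* Fix a sample $y=A^*x$ with support $S$. Consider the linear recursion on $\mathbb R^S$ given by
$$z^{(0)}=A_S^\top y,\qquad z^{(r+1)}=z^{(r)}+\eta_xA_S^\top(y-A_Sz^{(r)}).$$
We track the quantities
$$(z^{(r)}-x_S)_i\ \ (i\in S),\qquad A_l^\top y\ \ \text{and}\ \ A_l^\top(y-A_Sz^{(r)})\ \ (l\notin S).\tag{3}$$

First let $A=A^*$, and condition on a support satisfying item 1 of Lemma 1. With $G=A_S^{*\top}A_S^*$,
$$z^{(r)}-x_S=(I-\eta_xG)^r(G-I)x_S .$$
By A.1, $\|A_S^{*\top}a_l\|=\tilde O(\varepsilon)$ for $l\notin S$. So each quantity in (3) has the form $\langle v,x_S\rangle$, where $v$ depends only on $S$ and $\|v\|\le\tilde O(\varepsilon)(1-\eta_x/2)^r$. Here we take $r=0$ for $A_l^\top y$.

By Hoeffding's inequality, $|\langle v,x_S\rangle|\le K\|v\|(\ell+r)$ except with probability $2e^{-(\ell+r)^2/2}$. Sum over $r$, the coordinates and the samples. W.o.p., all quantities in (3) are $\tilde O(\varepsilon)$.

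Now let $\|A-A^*\|\le r_0$. The eigenvalues of $A_S^\top A_S$ lie in $[1/2,3/2]$, and $\|y\|=O(\sqrt k)$. The difference $d^{(r)}$ between the recursions for $A$ and $A^*$ therefore satisfies
$$\|d^{(0)}\|=O(c_0),\qquad\|d^{(r+1)}\|\le(1-\eta_x/2)\|d^{(r)}\|+O(\eta_xc_0).$$
Hence each quantity in (3) changes by $O(c_0)$, uniformly in $r$. For small $c_0$, all of them are less than $\min\{h,C/4\}$ in absolute value. By induction, every thresholding step keeps exactly the coordinates in $S$. Thus IHT coincides with the linear recursion, which converges to $A_S^+y$, and the limit is within $C/4$ of $x_S$ in each coordinate. ∎

*Proof of Lemma 3.* Claim 1 with $t=d=1$ gives $\|X\|,\|\varphi(X)\|=\tilde O(\sqrt k)$. Put $A=A(Z)$ and $E=A-A^*$. Let $P_j(A)$ project onto $\mathrm{range}(A_{S_j})^\perp$. By Lemma 2,
$$(\hat x_j-x_j)_{S_j}=-A_{S_j}^+Ex_j,\qquad y_j-A\hat x_j=-P_j(A)Ex_j .$$
The matrices $A_{S_j}$ are well conditioned, so $\|P_j(A)-P_j\|=O(\|E\|)$. Also, $\varphi$ is Lipschitz on $[C/2,2K]$. Therefore
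$$\|\hat X-X\|_F+\|\varphi(\hat X)-\varphi(X)\|_F=O(\|EX\|_F)=\tilde O(\sqrt k\,\|E\|_F).$$
The matrix of residuals differs from $-[P_jEx_j]_j$ by $\tilde O(\sqrt k\|E\|_F^2)$ in Frobenius norm. Substituting into the Learn stage gives
$$B-A^*=(I-\eta L)Z+\tilde O\big((1+|\eta|)\|Z\|_F^2\big).$$
The chart coordinate of the normalized column $B_i$ is
$$\frac{\Pi_iB_i}{\langle a_i,B_i\rangle}=\Pi_i(B_i-a_i)+O(\|B_i-a_i\|^2).$$
Since $\|L\|=\tilde O(1)$, the estimate follows. All the maps involved are $C^1$ near $Z=0$, and none of the events used depends on $\eta$. ∎

*Proof of Lemma 4.* The norm bounds are Claim 1(i). Let $D$ be block diagonal with $D_u=\sum_vH_{uv}H_{vu}$. Prepending a step to a nonbacktracking walk gives
$$HN_t=N_{t+1}+DN_{t-1}-N'_{t-1}\qquad(t\ge1).$$
Here $N'_0=0$. For $s\geq1$, $N'_s$ is $N_s$ with each term multiplied on the left by $H_{u_0u_1}H_{u_1u_0}$. That factor depends only on $|X|$ and has norm at most $K^2/k$. So Claim 1 gives $\|N'_s\|=\tilde O(\alpha^{s/4}/k)$.

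At a sample, $D_j=k^{-1}\sum_ix_{ij}\varphi(x_{ij})P_j$. On the range of $P_j$, this is $\tau I+\tilde O(\varepsilon)$.

At an atom, $D_i=k^{-1}\sum_jx_{ij}\varphi(x_{ij})P_j$. For a unit vector $v\perp a_i$, Lemma 1 gives
$$\sum_{j:\,i\in S_j}v^\top(I-P_j)v\le2\sum_{j:\,i\in S_j}\ \sum_{l\in S_j\setminus\{i\}}\langle a_l,v\rangle^2\le\tilde O(k\varepsilon^2)\|A^*\|^2 .$$
Thus $D_i=\tau\alpha I+\tilde O(\varepsilon)$ on $a_i^\perp$.

Let $D_0$ equal $\tau\alpha$ on atoms and $\tau$ on samples. We have shown that
$$HN_t=N_{t+1}+D_0N_{t-1}+\tilde O(\varepsilon\alpha^{t/4})\qquad(t\ge0).$$
Apply this twice and take the atom rows, on which $HD_0$ equals $\tau H$. ∎

*Proof of Lemma 5.* For $|w|\ge\sqrt\alpha(1+1/\ell)$, put $R(w)=\sum_{t=0}^{\ell^2}w^{-t}W_{2t}$. By Lemma 4, $\|R(w)\|=\tilde O(1)$. Summing the recurrence gives
$$(J(w)-L)R(w)=(w+\tau)I+\tilde O(\varepsilon).$$
The two truncation terms are $\tilde O((1+1/\ell)^{-\ell^2})$ and are absorbed in the error. Since $|w+\tau|\ge\sqrt\alpha-1>0$, the right side has an inverse of norm $O(1)$. These bounds are uniform in $w$. ∎

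The next two proofs use the *normalized partial trace*, which replaces each $n\times n$ block by $1/n$ times its trace. It is an average of $n$ submatrices on disjoint sets of rows and columns. So it does not increase the operator norm, and it divides the nuclear norm by at least $n$.

*Proof of Lemma 6.* The bounds on $\|U\|$ and $\|V\|$ follow from (1), (F1) and $\|H\|=\tilde O(1)$.

The law of $X^{e,\pm\xi}$ is that of $X$ conditioned on $x_e\ne0$. So w.o.p. Lemma 5 holds for $X$ and for all these matrices. Fix $e=(i,j)$ with $x_e=0$, and let $z=\pm\xi$.

*Freezing the projections.* Let $\Delta$ have the two non-zero blocks
$$\Delta_{ij}=\varphi(z)\Pi_iP_j/\sqrt k,\qquad\Delta_{ji}=zP_j\Pi_i/\sqrt k .$$
Put $L_z=(H+\Delta)_{as}(H+\Delta)_{sa}$. Since $\|L_z-L\|=\tilde O(k^{-1/2})$, Lemma 5 extends to $L_z$ by a Neumann series.

The operator associated with $X^{e,z}$ differs from $L_z$ only in that $P_j$ loses at most one dimension. This changes the operator by rank at most one. It therefore changes $f(L_z)$ by an operator of rank at most $\ell$ and norm $\tilde O(1)$. Hence
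$$F(X^{e,z})=\operatorname{tr}f(L_z)+\tilde O(1).$$

*Expanding in $\Delta$.* For $\lambda\in\Gamma$, let $\mathcal G$ be the inverse of
$$\begin{pmatrix}\lambda I&-H_{as}\\-H_{sa}&I\end{pmatrix}.$$
Then $\|\mathcal G\|=\tilde O(1)$, and its off-diagonal blocks are $(\lambda-L)^{-1}H_{as}$ and $H_{sa}(\lambda-L)^{-1}$. By Schur's formula,
$$\det(\lambda-L_z)/\det(\lambda-L)=\det(I-\mathcal G\Delta).$$
The argument principle and an integration by parts now give
$$\operatorname{tr}f(L_z)-\operatorname{tr}f(L)=\frac1{2\pi\mathrm i}\oint_\Gamma f'(\lambda)\sum_{s\ge1}\frac{\operatorname{tr}[(\mathcal G\Delta)^s]}s\,d\lambda .\tag{4}$$
As $\Delta$ has rank at most $2n$ and norm $O(k^{-1/2})$, this is $\tilde O(n/\sqrt k)$. This proves the first assertion.

*The odd part.* Since $\Delta$ is odd in $z$, only odd $s$ contribute to $O_e$. The term $s=1$ equals $(n/\sqrt k)(zV_e+\varphi(z)U_e)$.

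For odd $s\ge3$, expand the trace into $2^s$ products of blocks indexed by $i$ and $j$. Each factor $\Delta$ switches between these two vertices. Since $s$ is odd, every product must contain $\mathcal G_{ij}$ or $\mathcal G_{ji}$. For $n\times n$ matrices, $|\operatorname{tr}(BB')|\le\sqrt n\|B\|_F\|B'\|$. Summing over $s$, the squared error for $e$ is at most
$$\tilde O(1)+\tilde O(nk^{-3})\oint_\Gamma\big(\|\mathcal G_{ij}\|_F^2+\|\mathcal G_{ji}\|_F^2\big)|d\lambda| .$$
Finally, $\|\mathcal G\|_F^2=\tilde O(nm)$. Summing over $e$ and multiplying by $\theta$ gives $\tilde O(km+n^2/k^2)=\tilde O(\varepsilon^2n^2)$. ∎

*Proof of Lemma 7.* We approximate $V$ by a sum over paths, compute its second moment, and then show concentration.

*Chebyshev expansion.* Define $u_{-1}=0$, $u_0=1$ and
$$u_{t+1}=(\lambda-\tau(1+\alpha))u_t-\tau^2\alpha u_{t-1}.$$
Then $u_t(J(w))=\sum_{s=0}^tw^{t-s}(\tau^2\alpha/w)^s$. Write $f'=\sum_{t<\ell}\beta_tu_t$. Since $u_t(J(w))J'(w)=w^t-(\tau^2\alpha)^{t+1}w^{-t-2}$, we have
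$$\beta_t=\frac1{2\pi\mathrm i}\oint f'(J(w))J'(w)w^{-t-1}dw$$
on any circle around the origin.

The circle $|w|=\sqrt\alpha$ gives $|\beta_t|=\tilde O(\alpha^{-t/2})$. The circle $|w|=\tau\sqrt\alpha$ maps onto the segment between the foci, which is interior to $\mathcal E$ because $\tau<1$. So (F3) gives $|\beta_0|=e^{-\Omega(\ell)}$. Moreover, $|u_t(\zeta)|\le(t+1)\alpha^{t/2}$. By (F2) and Cauchy–Schwarz,
$$\frac1{4\ell^3}\le\sum_{t=1}^{\ell-1}\beta_t^2\alpha^t=\tilde O(1).\tag{5}$$

*Reduction to paths.* By Lemma 4, the operators $W_{2t+1}$ satisfy the same recurrence as $u_t(L)H_{as}$, with errors $e_t$ of norm $\tilde O(\varepsilon\alpha^{t/2})$. By (1), $\|u_t(L)\|=\tilde O(\alpha^{t/2})$ for $t\le\ell$. Thus, w.o.p.,
$$W_{2t+1}-u_t(L)H_{as}=\sum_{s<t}u_{t-1-s}(L)e_s=\tilde O(\varepsilon\alpha^{t/2}).$$
Consequently $f'(L)H_{as}=\sum_{t\ge1}\beta_tW_{2t+1}+\tilde O(\varepsilon)$ in operator norm.

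The normalized partial trace of $W_{2t+1}$ has entries $\sum_\gamma h_\gamma\omega_\gamma$, where $\omega_\gamma$ is $1/n$ times the trace of the product of projections along $\gamma$. Always $|\omega_\gamma|\le1$. When all supports have size at most $2k$, this product differs from $I$ by rank $\tilde O(k)$, so $\omega_\gamma=1+\tilde O(k/n)$.

Let $(R_t)_{ij}$ be the sum of $h_\gamma$ over paths of length $2t+1$ from $i$ to $j$, and put $V^\circ=\sum_{t\ge1}\beta_tR_t$. Apply Claim 1(ii) twice: to paths, with coefficients $\omega_\gamma-1$ on the event just mentioned, and to the remaining walks, with coefficients $\omega_\gamma$. We obtain
$$\mathbf E\|V-V^\circ\|_F^2=\tilde O(\varepsilon^2m).\tag{6}$$

*Second moment.* Distinct paths from $i$ to $j$ have distinct edge sets, so their weights are orthogonal. Each has $\mathbf Eh_\gamma^2=m^{-(2t+1)}$. Over all endpoints, there are $(1+o(1))(mp)^{t+1}$ paths of length $2t+1$. Hence
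$$\mathbf E\|V^\circ\|_F^2=(1+o(1))\,\alpha m\sum_{t\ge1}\beta_t^2\alpha^t .$$
By (5) and (6), $\mathbf E\|V\|_F^2=\Omega(m/\ell^3)$.

A path of length at least three from $i$ to $j$ does not use the edge $ij$. So $V^\circ_e$ is independent of $x_e$, and
$$\mathbf E\sum_{e:\,x_e\ne0}V_e^2\le2\theta\,\mathbf E\|V^\circ\|_F^2+2\,\mathbf E\|V-V^\circ\|_F^2=\tilde O(\varepsilon^2m).\tag{7}$$

*Concentration.* Resample one column of $X$. This changes $L$ by rank at most $2n$, and $H_{as}$ by rank at most $n$. So, w.o.p., $f'(L)H_{as}$ changes by an operator of rank $O(n\ell)$ and norm $\tilde O(1)$. The new matrix $V'$ therefore differs from $V$ by $\tilde O(1)$ in nuclear norm. It follows that
$$\big|\|V\|_F^2-\|V'\|_F^2\big|=|\langle V+V',V-V'\rangle|=\tilde O(1).$$
The Efron–Stein inequality gives $\mathrm{Var}\|V\|_F^2=\tilde O(m)$. Chebyshev's inequality for $\|V\|_F^2$ and Markov's inequality for (7) complete the proof. ∎

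*Proof of Lemma 8.* For a function $\Psi$ of $X$, let
$$\partial_e\Psi(X)=\tfrac12\big(\Psi(X)-\Psi(X^{e,-x_e})\big).$$
This vanishes when $x_e=0$, and $\partial_e$ is an orthogonal projection in $L^2$. By independence of the entries,
$$\mathbf E[\mathbb 1_{x_e\ne0}\Psi(X)]=\frac\theta{1-\theta}\,\mathbf E[\mathbb 1_{x_e=0}\Psi(X^{e,\xi})].\tag{8}$$
Let $\psi(s)=\max\{-2b,\min\{s,2b\}\}$. We bound the quantity
$$\mathcal I:=\mathbf E\Big[\psi(F)\sum_e\partial_eF\Big]=\sum_e\mathbf E\big[\partial_e(\psi(F))\,\partial_eF\big]$$
from both sides.

*Upper bound.* Given $|X|$, the function $F$ is a polynomial of degree at most $2\ell$ in independent uniform signs. The operator $\sum_e\partial_e$ multiplies each multilinear monomial by its degree. By Parseval's identity, (8) and Lemma 6,
$$\mathbf E\Big(\sum_e\partial_eF\Big)^2\le2\ell\sum_e\mathbf E(\partial_eF)^2=\frac{2\ell\theta}{1-\theta}\,\mathbf E\sum_{e:\,x_e=0}O_e^2=\tilde O(n^2).$$
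Since $|\psi|\le2b$, we get $\mathcal I=\tilde O(bn)=\tilde O(\varepsilon n^2)$.

*Lower bound.* Each product $\partial_e(\psi(F))\,\partial_eF$ is non-negative, because $\psi$ is non-decreasing. Let $\mathcal A$ be the event that $|F(X)|\le b$ and the conclusion of Lemma 7 holds. This event depends only on $X$.

On the intersection of $\mathcal A$ with the event of Lemma 6, both values $F(X^{e,\pm\xi})$ lie in $[-2b,2b]$ whenever $x_e=0$. The product, evaluated at $X^{e,\xi}$, then equals $O_e^2$. By (8) and Lemma 6,
$$\mathcal I\ge\frac{n^2}{2m}\,\mathbf E\Big[\mathbb 1_{\mathcal A}\sum_{e:\,x_e=0}\big(\xi V_e+\varphi(\xi)U_e\big)^2\Big]-\tilde O(\varepsilon^2n^2).$$
The average of the square over $\xi$ is $(U_e+\tau V_e)^2+(1-\tau^2)V_e^2$. Therefore
$$\mathcal I\ge\frac{(1-\tau^2)c_1n^2}{2\ell^3}\Pr[\mathcal A]-\tilde O(\varepsilon^2n^2).$$
The two bounds give $\Pr[\mathcal A]=\tilde O(\varepsilon)=o(1)$. Together with Lemma 7, this proves the lemma. ∎

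*Proof of Proposition 1.* On the atoms, $L=D+W_2$, with $D$ as in the proof of Lemma 4. Here $D$ depends only on $|X|$, is polynomially bounded, and equals $\tau\alpha I+o(1)$ w.o.p. Further,
$$(W_2Z)_i=\frac1k\sum_j\sum_{l\ne i}\varphi(x_{ij})x_{lj}P_jZ_l .$$
Given $|X|$, these summands are centered and orthogonal. So $\mathbf E\|W_2Z\|_F^2\le\alpha\|Z\|_F^2$, and
$$\mathbf E\|(I-\eta L)Z\|_F^2\le\big((1-\eta\tau\alpha)^2+\eta^2\alpha+o(1)\big)\|Z\|_F^2 .$$
Substituting the stated $\eta$ gives the result. ∎

## Appendix D: Proof of the Intermediate Result

*Proof of Claim 1.* Let $1\le q\le\lceil\log^4n\rceil$ and $\Lambda=2qt$. Expand $\operatorname{tr}[(NN^\top)^q]$ over closed walks of length $\Lambda$, each made of $2q$ nonbacktracking segments. After averaging over the signs given $|X|$, only walks that traverse each of their edges an even number of times remain.

Suppose that the graph of such a walk has $e$ edges and $v$ vertices, of which $v_s$ are samples. Put
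$$\chi=e-v+1\ge0,\qquad r=\Lambda-2e\ge0 .$$
Its expected contribution is at most $d\,\theta^eK^rk^{-\Lambda/2}$ in absolute value.

The *shape* of a walk records the side on which it starts and its vertex sequence, relabeled in order of first appearance. At most $m^v\alpha^{v_s}$ walks share a shape. Only segment endpoints can have degree one, so $2v_s-2q\le e\le\Lambda/2$. Each shape thus contributes at most
$$d\,m^{1-\chi}\,\alpha^{\Lambda/4+q}\,(K/\sqrt k)^r.\tag{9}$$

To count shapes, call a vertex *special* if it is a segment endpoint or has degree at least three. We have $\sum_u(\deg u-2)=2\chi-2$, and there are at most $2q$ leaves. So the degrees that are at least three sum to at most $6\chi+6q$. The degrees of the other special vertices sum to at most $4q$. Consequently, at most $12\chi+20q+r$ steps of the walk enter or leave a special vertex. Record the time and the destination label of each such step.

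This record and the starting side determine the shape. Indeed, an unrecorded step $u\to u'$ joins two non-special vertices. Both have degree two, and every visit to either of them uses both of its edges. There are two cases.

- If $u$ has been visited before, then both its neighbors are known, and $u'$ is the one from which the walk did not just arrive.
- If $u$ is new, then $u'$ is new too. It cannot be the preceding vertex, and any earlier visit to it would have used the edge $uu'$.

Hence there are at most $2(\Lambda+1)^{2(12\chi+20q+r)}$ shapes with given $\chi$ and $r$. Combining this with (9),
$$\mathbf E\operatorname{tr}[(NN^\top)^q]\le2dm\,\alpha^{qt/2+q}(\Lambda+1)^{40q}\sum_{\chi,r\ge0}\Big(\frac{(\Lambda+1)^{24}}m\Big)^\chi\Big(\frac{K(\Lambda+1)^2}{\sqrt k}\Big)^r .$$
Since $\Lambda=\tilde O(1)$, A.3 makes the last sum $O(1)$. Markov's inequality with $q=\lceil\log^4n\rceil$ proves (i).

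Taking $q=d=1$ proves the first part of (ii). A nonbacktracking walk that is not a path contains a cycle. So in the second part only terms with $\chi\ge1$ occur, which gains a factor $\tilde O(1/m)$. ∎

## Appendix E: Standard Results

Besides the inequalities of Hoeffding, Bernstein and Efron–Stein, we use the following bound.

**Lemma 9 (Ruetz and Schnass, 2021, Corollary 4 and Remark 8).** *Let $A^*$ have $m$ unit columns and put $G_0=A^{*\top}A^*-I$. Let $\nu$ be the largest Euclidean norm of a row of $G_0$, and let $\mu_0$ be its largest entry in absolute value. Let $S$ contain each index independently with probability $\theta=k/m$. Then, for $r\ge2\mathrm e^2\theta\|G_0\|$,*
$$\Pr\big[\|A_S^{*\top}A_S^*-I\|\ge r\big]\le216\,m\exp\Big(-\min\Big\{\frac{r^2}{4\mathrm e^2\theta\nu^2},\ \frac r{2\mu_0}\Big\}\Big).$$
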